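\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{convention}[theorem]{Convention}
\newcommand{\as}{:\joinrel\cdot\,}
\newcommand{\Cg}{\operatorname{Cg}}
\newcommand{\A}{\mathfrak A}

\title{Analogical Proportions and Direct Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anti\'c defines `$a$ is to $b$ what $c$ is to $d$' in an arbitrary algebra by maximizing sets of rewrite rules. We ask how much of the algebra this relation retains when every element has a name. In a wide range of algebras it retains only the direct decompositions: $a:b::c:d$ holds iff $(a,c)$ and $(b,d)$ lie in the same factor congruences. We prove this for all commutative rings, all Noetherian rings, and all finite congruence regular Mal'cev algebras without central quotients. In the finite case we also determine the relation without assuming regularity. For arbitrary finite Mal'cev algebras with all elements named, we show that every proportion is explained by functional rules iff the algebra is a product of simple algebras, and that the relation is transitive iff the algebra is a product of two-element algebras.
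\end{abstract}

\maketitle

\section{Introduction}

A model of analogy is informative through the comparisons it rejects as much as through those it accepts. In the model of Anti\'c (2022a), a proportion $a:b::c:d$ is rejected when some competing element shares strictly more rewrite rules with the given pair. His main examples over sets and numbers allow every element as a constant in these rules. This paper studies which proportions are then rejected.

\begin{example}
Anti\'c illustrates creativity by the integer proportion $2:0::3:1000$. His argument, applied to the rule $a+(c-a)z\to b+(d-b)z$, proves $a:b::c:d$ for \emph{all} integers with $a\neq c$ and $b\neq d$. The relation has forgotten addition and multiplication.
\end{example}

He warns that justifications by arbitrary first-order formulas lead to overfitting, and the example shows that rewrite rules can overfit too. One might blame cancellation in the integers, but the next example points elsewhere.

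\begin{example}
In the ring $\mathbb Z/4\mathbb Z$, no polynomial sends $0$ to $0$ and $2$ to $1$. Yet $0:0::2:1$ holds, because the only instances of $2z^2\to z^2$ are $0\to0$ and $2\to1$. In $\mathbb Z/6\mathbb Z$ the same proportion fails. By the Chinese remainder theorem, every rule with instances $0\to0$ and $2\to1$ has the instance $2\to4$, and the competitor $4$ has the additional justification $z\to2z$.
\end{example}

Is the Chinese remainder theorem the \emph{only} reason why a proportion can fail? Our main result answers yes for every finite Mal'cev algebra without central quotients (Theorem \ref{thm:CRT}). If the algebra is also congruence regular, the answer takes the form
\begin{align}\label{equ:factor}
a:b::c:d\quad\Leftrightarrow\quad\text{$(a,c)$ and $(b,d)$ lie in the same factor congruences}
\end{align}
(Theorem \ref{thm:factor}). This covers finite rings, finite groups without central chief factors, and finite MV-algebras, orthomodular lattices and boolean algebras with operators. A separate argument gives \eqref{equ:factor} for all commutative rings and all Noetherian rings (Theorem \ref{thm:rings}). Every directly indecomposable algebra in these classes therefore overfits exactly as the integers do. Examples \ref{exa:central}, \ref{exa:regular} and \ref{exa:infinite} show that none of the three hypotheses on the Mal'cev algebra in Theorem \ref{thm:factor} can be dropped.

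Two further results concern all finite Mal'cev algebras. Anti\'c's Functional Proportion Theorem derives proportions from rules $z\to t(z)$. We prove that it has a converse precisely in products of simple algebras (Theorem \ref{thm:functional}). We also solve, for this class, his problem of determining the algebras whose proportion relation is transitive (Theorem \ref{thm:axioms}).

The main difficulty is to construct a polynomial map which takes two prescribed values and \emph{nowhere} takes a third. This is done in the Avoidance Lemma \ref{lem:avoid}.

\section{Preliminaries}

\subsection{Universal Algebra}

Our terminology is that of Burris and Sankappanavar (1981). A \emph{polynomial map} $A^n\to A^k$ is a tuple of polynomial functions. A \emph{Mal'cev algebra} has a polynomial $m$ with $m(x,y,y)=x=m(y,y,x)$, such as $xy^{-1}z$ in a group. Rings are associative and have a unit.

\begin{convention}
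Throughout, $\A$ is a Mal'cev algebra whose universe $A$ has at least two elements, and \emph{every element is named by a constant}. Operations and congruences act on tuples coordinatewise.
\end{convention}

We write $0$ and $1$ for the least and greatest congruence, and $\delta\prec\theta$ when $\theta$ covers $\delta$. For tuples $x,y$, the least congruence relating them is $\Cg(x,y)$. The congruences of $\A$ permute and form a modular lattice. Every reflexive subuniverse of $\A^2$ is a congruence, which gives the first of the following standard facts. The second follows from the first and $\theta=\Cg(x,y)\circ\delta$.
\begin{itemize}
\item[(M1)] $\Cg(x,y)=\{(p(x),p(y))\mid p\text{ a polynomial}\}$.
\item[(M2)] Let $\delta\prec\theta$, let $x,y$ be tuples related by $\theta$ but not by $\delta$, and let $x',y'$ be tuples related by $\theta$. Then some polynomial map $F$ has $F(x)=x'$ and $F(y)\mathrel\delta y'$.
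\end{itemize}

A \emph{factor congruence} is a congruence $\alpha$ with a complement $\beta$, so that $\A\cong\A/\alpha\times\A/\beta$. A finite $\A$ is a product of simple algebras iff its congruence lattice is complemented, iff $1$ is a join of atoms. In that case every congruence is a meet of maximal ones. The algebra is \emph{congruence regular} if each congruence is determined by any one of its classes.

A quotient $\delta\prec\theta$ is \emph{central} if
\begin{align}\label{equ:central}
t(x,z)\mathrel\delta t(x',z)\quad\Rightarrow\quad t(x,z')\mathrel\delta t(x',z')
\end{align}
for all polynomials $t$, all tuples $x\mathrel\theta x'$, and all tuples $z,z'$. In commutator notation this says $[1,\theta]\leq\delta$ (Freese \& McKenzie, 1987), and in groups it describes the central chief factors. There are no central quotients if some binary polynomial and two elements satisfy $x\cdot0=0$ and $x\cdot1=x$, as in every ring and every algebra with a bounded lattice reduct.

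\subsection{Analogical Proportions}

The following definitions are due to Anti\'c (2022a). A \emph{rule} $s\to t$ is a pair of terms such that all variables of $t$ occur in $s$. The set $Jus(a,b)$ consists of the rules for which the map $(s,t)$ takes the value $(a,b)$. A rule is \emph{trivial} if this map is onto $A^2$. The \emph{arrow proportion} $a\to b\as c\to d$ holds if either $Jus(a,b)\cup Jus(c,d)$ contains only trivial rules, or $Jus(a,b)\cap Jus(c,d)$ contains a non-trivial rule and is maximal among the sets $Jus(a,b)\cap Jus(c,d')$, $d'\in A$. Finally, $a:b::c:d$ is the conjunction of
\[
a\to b\as c\to d,\qquad c\to d\as a\to b,\qquad b\to a\as d\to c,\qquad d\to c\as b\to a.
\]

\section{Hulls}

We first translate the comparison of sets of rules into a statement about points of $A^2$.

\begin{definition}
The \emph{hull} $H(u,v)$ of $u,v\in A^2$ is the intersection of the ranges of all polynomial maps $A^n\to A^2$, $n\geq1$, which take both values $u$ and $v$.
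\end{definition}

Clearly $H(u,u)=\{u\}$, and $w\in H(u,v)$ implies $H(u,w)\subseteq H(u,v)$.

\begin{lemma}[Hull Lemma]\label{lem:hull}
Let $u=(a,b)$ and $v=(c,d)$.
\begin{enumerate}
\item $a\to b\as c\to d$ holds iff $v\in H(u,w)$ for every $w\in H(u,v)$ with first coordinate $c$.
\item If $(b,d)\in\Cg(a,c)$, then $a\to b\as c\to d$ holds.
\item If $\alpha\vee\beta=1$ and $u/\alpha\cap v/\beta=\{w\}$, then $w\in H(u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Replacing $s$ by $m(s,z,z)$ adds a variable without changing the function, so every polynomial map into $A^2$ comes from a rule. The rule $z\to b$ is non-trivial and lies in $Jus(a,b)\cap Jus(c,b)$. Hence the first alternative of the definition never applies, and a set of trivial rules is never maximal. It remains to note that $Jus(u)\cap Jus(v)\subseteq Jus(u)\cap Jus(w)$ iff $w\in H(u,v)$.

(2) This is the first part of Anti\'c's Functional Proportion Theorem. By (M1), $H(u,v)$ lies in the graph of a unary polynomial, so $v$ is its only point with first coordinate $c$.

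(3) If $\varphi(x)=u$ and $\varphi(y)=v$, choose $z$ with $x\mathrel\alpha z\mathrel\beta y$. Then $\varphi(z)=w$.
\end{proof}

\section{Cells}

In this section and the next, $\A$ is finite. Put $N:=(|A|^2)!$, so that $f^N$ is idempotent for every self-map $f$ of $A$ or $A^2$.

\begin{definition}
A \emph{retract} is the range of an idempotent unary polynomial. A \emph{cell} is a retract which is minimal among those with at least two elements. Two cells are \emph{isomorphic} if there are polynomials inducing mutually inverse bijections between them.
\end{definition}

By composing with a retraction, we can force a polynomial to take its values in a retract $U$ without changing the values already in $U$. We do so tacitly when applying (M1) and (M2). Applied to $m$, this gives a Mal'cev operation $m_U$ on $U$.

The next lemma belongs to tame congruence theory (Hobby \& McKenzie, 1988). We include its short proof.

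\begin{lemma}\label{lem:cells}\leavevmode
\begin{enumerate}
\item If a polynomial $f$ maps a cell $U$ into itself, then $f^N$ is constant or the identity on $U$.
\item Any two elements of a cell are exchanged by a polynomial permutation of that cell.
\item If $\theta\not\leq\delta$, then some cell contains $o,o'$ with $(o,o')\in\theta\setminus\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), $f^N(U)$ is a retract inside $U$. For (2), the map $x\mapsto m_U(o,x,o')$ exchanges $o$ and $o'$, and for $o\neq o'$ it is a permutation by (1).

For (3), take a minimal retract $U$ containing such elements $o,o'$. Suppose an idempotent polynomial $\varepsilon$ has range $U'\subsetneq U$ with $|U'|\geq2$. Minimality gives $\varepsilon(o)\mathrel\delta\varepsilon(o')$. Thus $g(x):=m_U(x,\varepsilon(x),\varepsilon(o))$ satisfies $g(o)=o$ and $g(o')\mathrel\delta o'$, and it is constant on $U'$. So $g^N(U)$ is a smaller retract containing $o$ and $g^N(o')$, and $(o,g^N(o'))\in\theta\setminus\delta$. This is a contradiction.
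\end{proof}

\subsection{Cells Through a Point}

A cell $U$ \emph{separates} $v,w\in A^2$ if $f(v)\neq f(w)$ for some polynomial $f:A^2\to U$. It \emph{passes through} $w$ if there are polynomial maps $Q:U\to A^2$ and $P:A^2\to U$ and an element $o\in U$ with
\begin{align}\label{equ:through}
PQ=\mathrm{id}_U\quad\text{and}\quad Q(o)=w.
\end{align}

\begin{lemma}\label{lem:through}
Let $v\neq w$ be points of $A^2$.
\begin{enumerate}
\item Some cell separates $v,w$ and passes through both.
\item If $U$ separates $v,w$ and \eqref{equ:through} holds, then $P$ can be chosen so that $P(v)\neq o$, with $Q$ and $o$ unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $\delta\prec\theta:=\Cg(v,w)$, and a cell $U$ containing $o,o'$ with $(o,o')\in\theta\setminus\delta$. By (M1) and (M2) there are $P:A^2\to U$ and $Q:U\to A^2$ with
\[
P(w)=o,\quad P(v)=o',\quad Q(o)=w,\quad Q(o')\mathrel\delta v.
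\]
Then $(PQ)^N$ is not constant on $U$, so it is the identity. Replacing $P$ by $(PQ)^{N-1}P$ gives \eqref{equ:through}. The same argument with $v$ and $w$ exchanged applies to the same $U$.

(2) Suppose $P(v)=o$. By Lemma \ref{lem:cells}(2) there is $f:A^2\to U$ with $f(w)=o\neq f(v)$. Put $\tilde P(y):=m_U(f(y),fQP(y),P(y))$. Then $\tilde PQ=\mathrm{id}_U$ and $\tilde P(v)=f(v)\neq o$.
\end{proof}

\begin{lemma}[Independence Lemma]\label{lem:independence}
Let $U_0,\ldots,U_r$ be pairwise non-isomorphic cells passing through $w$, witnessed by $P_i,Q_i,o_i$. Write $y+y':=m(y,w,y')$, bracket sums to the left, and put
\[
Q(x_0,\ldots,x_r):=Q_0(x_0)+\cdots+Q_r(x_r),\quad P:=(P_0,\ldots,P_r),\quad\mathbf o:=(o_0,\ldots,o_r).
\]
Then $Q(\mathbf o)=w$ and $P(w)=\mathbf o$. For $x\in\prod_iU_i$, moreover, $PQ(x)=\mathbf o$ implies $x=\mathbf o$.
\end{lemma}

\begin{proof}
The first two identities are clear, since $w$ is neutral for $+$. Suppose $PQ(x)=\mathbf o\neq x$. Put $\theta_i:=\Cg(o_i,x_i)$, choose $\delta\prec\bigvee_i\theta_i$, and choose $i$ with $\theta_i\not\leq\delta$. If all other $\theta_j$ were below $\delta$, we would have $Q(x)\mathrel\delta Q_i(x_i)$ and hence $o_i=P_iQ(x)\mathrel\delta x_i$. So $\theta_j\not\leq\delta$ for some $j\neq i$. By (M2) there are polynomials $f:U_i\to U_j$ and $g:U_j\to U_i$ with
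\[
f(o_i)=o_j,\quad f(x_i)\mathrel\delta x_j,\quad g(o_j)=o_i,\quad g(x_j)\mathrel\delta x_i.
\]
By Lemma \ref{lem:cells}(1), $(gf)^N$ and $(fg)^N$ are the identities on $U_i$ and $U_j$. These cells are therefore isomorphic, a contradiction.
\end{proof}

\subsection{Switches}

Fix $n:=|A|^2$ and tuples $\mathbf e,\mathbf e'\in A^n$ whose coordinate pairs list all of $A^2$. Any two tuples of equal length are then the images of $\mathbf e$ and $\mathbf e'$ under a single tuple of projections.

\begin{definition}
A \emph{switch} for a cell $U$ is a polynomial $\kappa(x,x',\mathbf z)$ together with a function $\lambda:A^n\to\{0,1\}$, its \emph{bit}, such that $\lambda(\mathbf e)=0$, $\lambda(\mathbf e')=1$, and for all $x,x'\in U$ and $\mathbf z\in A^n$,
\[
\kappa(x,x',\mathbf z)=\begin{cases}x&\text{if }\lambda(\mathbf z)=0,\\x'&\text{if }\lambda(\mathbf z)=1.\end{cases}
\]
\end{definition}

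\begin{lemma}[Switch Lemma]\label{lem:switch}
Let $\theta$ be minimal among the congruences relating two distinct elements of a cell $U$. If some quotient $\delta\prec\theta$ is not central, then $U$ has a switch.
\end{lemma}

\begin{proof}
By minimality, $\theta=\Cg(o,o')$ for some $o,o'\in U$, and $\delta$ restricts to equality on $U$. Take a failure of \eqref{equ:central}. By (M1) and the choice of $\mathbf e,\mathbf e'$, we may assume that it reads
\[
t(o,\mathbf e)\mathrel\delta t(o',\mathbf e)\quad\text{and}\quad(t(o,\mathbf e'),t(o',\mathbf e'))\in\theta\setminus\delta.
\]
By (M2), some polynomial $f:A\to U$ sends the latter pair to $(o,o')$. Let $\sigma(x,\mathbf z)$ be the $N$-th iterate of $x\mapsto f(t(x,\mathbf z))$. For each $\mathbf z$ it is constant or the identity on $U$. It identifies $o$ and $o'$ at $\mathbf e$, and it fixes both at $\mathbf e'$. Hence
\[
\kappa(x,x',\mathbf z):=m_U(\sigma(x',\mathbf z),\sigma(x,\mathbf z),x)
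\]
is a switch.
\end{proof}

\section{Proportions in Finite Mal'cev Algebras}

\subsection{Avoidance Lemma}

Call two cells \emph{linked} if some cell admits non-constant polynomial maps into both. We shall build a polynomial map which can take the value $w$ only if a sequence of bits starts with $0$, ends with $1$, and never passes from $0$ to $1$.

\begin{lemma}[Avoidance Lemma]\label{lem:avoid}
Let $U_0,\ldots,U_r$, $r\geq0$, be pairwise non-isomorphic cells passing through $w$. Suppose that $U_0$ separates $v,w$, that $U_r$ separates $u,w$, and that $U_{i-1}$ and $U_i$ are linked by a cell $V_i$ for $1\leq i\leq r$. If all $U_i$ and $V_i$ have switches, then $w\notin H(u,v)$.
\end{lemma}

\begin{proof}
Let $\kappa_i$ be a switch for $U_i$ with bit $\lambda_i$, and let $\rho_i$ be a switch for $V_i$ with bit $\nu_i$. Fix $Q_i$ and $o_i$ as in \eqref{equ:through}. By Lemma \ref{lem:through}(2), we can choose left inverses $P_i'$ and $P_i''$ of each $Q_i$ such that $P_r'(u)\neq o_r$ and $P_0''(v)\neq o_0$. Put
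\[
P_{\mathbf z}(y):=\big(\kappa_i(P_i'(y),P_i''(y),\mathbf z)\big)_{0\leq i\leq r}.
\]
Define $Q$ and $\mathbf o$ as in the Independence Lemma \ref{lem:independence}. That lemma applies to $P_{\mathbf z}$ for each fixed $\mathbf z$.

\emph{Step 1: avoiding $\mathbf o$.} We construct polynomials $\psi_i',\psi_i'':A^n\to U_i$ such that
\begin{align}
\psi_i'(\mathbf e)&=P_i'(u),&\psi_i'(\mathbf z)=o_i&\ \Rightarrow\ i<r\text{ and }\nu_{i+1}(\mathbf z)=0,\label{equ:left}\\
\psi_i''(\mathbf e')&=P_i''(v),&\psi_i''(\mathbf z)=o_i&\ \Rightarrow\ i>0\text{ and }\nu_i(\mathbf z)=1.\label{equ:right}
\end{align}
If $P_i'(u)\neq o_i$, let $\psi_i'$ be the constant $P_i'(u)$. Otherwise $i<r$. By linkage and Lemma \ref{lem:cells}(2), there are a polynomial $f:V_{i+1}\to U_i$ and $x,x'\in V_{i+1}$ with $f(x)=o_i\neq f(x')$. Put $\psi_i'(\mathbf z):=f(\rho_{i+1}(x,x',\mathbf z))$.

Likewise, let $\psi_i''$ be the constant $P_i''(v)$ if this differs from $o_i$. Otherwise $i>0$, and we put $\psi_i''(\mathbf z):=f(\rho_i(x',x,\mathbf z))$, where now $f:V_i\to U_i$ and $f(x)=o_i\neq f(x')$.

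Define
\[
\psi(\mathbf z):=\big(\kappa_i(\psi_i'(\mathbf z),\psi_i''(\mathbf z),\mathbf z)\big)_{0\leq i\leq r}.
\]
Then $\psi(\mathbf e)=P_{\mathbf e}(u)$ and $\psi(\mathbf e')=P_{\mathbf e'}(v)$. Suppose $\psi(\mathbf z)=\mathbf o$. By \eqref{equ:right}, $\lambda_0(\mathbf z)=0$. Whenever $\lambda_i(\mathbf z)=0$, condition \eqref{equ:left} gives $i<r$ and $\nu_{i+1}(\mathbf z)=0$, and then \eqref{equ:right} gives $\lambda_{i+1}(\mathbf z)=0$. By induction we reach $r<r$. Hence $\psi$ never takes the value $\mathbf o$.

\emph{Step 2: returning to $A^2$.} Put
\[
E_{\mathbf z}:=(QP_{\mathbf z})^N\quad\text{and}\quad\chi(\mathbf z):=(QP_{\mathbf z})^{2N-1}Q\psi(\mathbf z).
\]
The idempotent map $E_{\mathbf z}$ fixes $w$, and it fixes $\chi(\mathbf z)$ because this point is in its range. Moreover, $\chi(\mathbf e)=E_{\mathbf e}(u)$ and $\chi(\mathbf e')=E_{\mathbf e'}(v)$. Repeated use of the Independence Lemma gives
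\[
P_{\mathbf z}\chi(\mathbf z)=(P_{\mathbf z}Q)^{2N}\psi(\mathbf z)\neq\mathbf o=P_{\mathbf z}(w),
\]
so $\chi(\mathbf z)\neq w$ for every $\mathbf z$.

\emph{Step 3: restoring $u$ and $v$.} Put
\[
G_{\mathbf z}(y):=m(y,E_{\mathbf z}(y),\chi(\mathbf z)).
\]
Then $G_{\mathbf e}(u)=u$ and $G_{\mathbf e'}(v)=v$. Each $G_{\mathbf z}$ sends both $w$ and $\chi(\mathbf z)$ to $\chi(\mathbf z)$. Thus the idempotent map $G_{\mathbf z}^N$ moves $w$, so $w$ is not in its range. Choose a pair of projections $\pi$ with $\pi(\mathbf e)=u$ and $\pi(\mathbf e')=v$. All the maps above depend polynomially on $\mathbf z$. Therefore $\mathbf z\mapsto G_{\mathbf z}^N(\pi(\mathbf z))$ is a polynomial map which takes the values $u$ and $v$ and omits $w$.
\end{proof}

\subsection{Factor Proportion Theorem}

We can now prove the converse of Lemma \ref{lem:hull}(3).

\begin{theorem}\label{thm:CRT}
Let $\A$ be a finite Mal'cev algebra without central quotients.
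\begin{enumerate}
\item $w\in H(u,v)$ iff $u/\alpha\cap v/\beta=\{w\}$ for some congruences with $\alpha\vee\beta=1$.
\item $a\to b\as c\to d$ fails iff there are congruences with $\alpha\vee\beta=1$ and an element $d'\neq d$ such that
\[
a/\alpha\cap c/\beta=\{c\}\quad\text{and}\quad b/\alpha\cap d/\beta=\{d'\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Every cell has a switch by Lemma \ref{lem:switch}.

(1) Let $w\in H(u,v)$. Consider the graph whose vertices are the cells passing through $w$ and whose edges join linked cells. Let $\mathcal U$ be the union of those components which contain a cell separating $v,w$. Let $\mathcal V$ be the set of remaining vertices.

No cell in $\mathcal U$ separates $u,w$. Otherwise, take a shortest path from a cell separating $v,w$ to a cell separating $u,w$. Isomorphic cells separate the same points and are linked to the same cells, so the cells on this path are pairwise non-isomorphic. This contradicts the Avoidance Lemma \ref{lem:avoid}.

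Let $x\mathrel\alpha y$ mean that $f(x)=f(y)$ for every unary polynomial $f$ with values in a cell of $\mathcal U$. Define $\beta$ from $\mathcal V$ in the same way. Both are equivalence relations preserved by all unary polynomials, hence congruences, and we have $u\mathrel\alpha w\mathrel\beta v$. Taking $f$ to be a retraction shows that $\alpha\wedge\beta$ restricts to equality on every cell passing through $w$. By Lemma \ref{lem:through}(1), no other point is then related to $w$ by $\alpha\wedge\beta$. So $u/\alpha\cap v/\beta=\{w\}$.

If $\alpha\vee\beta\neq1$, then by Lemma \ref{lem:cells}(3) some cell contains two elements related by neither $\alpha$ nor $\beta$. This cell links a member of $\mathcal U$ to a member of $\mathcal V$, which is impossible.

(2) By (1) and the Hull Lemma \ref{lem:hull}, it suffices to show that $w\in H(u,v)$ and $v\in H(u,w)$ cannot both hold when $v\neq w$. Take a cell which separates $v,w$ and passes through both. It separates $u,w$ or $u,v$. The Avoidance Lemma with $r=0$ gives $w\notin H(u,v)$ in the first case and $v\notin H(u,w)$ in the second.
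\end{proof}

\begin{theorem}[Factor Proportion Theorem]\label{thm:factor}
Let $\A$ be a finite congruence regular Mal'cev algebra without central quotients. Then $a\to b\as c\to d$ holds iff every factor congruence containing $(a,c)$ contains $(b,d)$. Consequently, \eqref{equ:factor} holds.
\end{theorem}

\begin{proof}
In Theorem \ref{thm:CRT}(2), the congruence $\alpha\wedge\beta$ has the class $\{c\}$, so it is $0$ by regularity. For complementary $\alpha$ and $\beta$, the conditions there say exactly that $(a,c)\in\alpha$ and $(b,d)\notin\alpha$.
\end{proof}

When $\A$ is directly indecomposable, \eqref{equ:factor} becomes
\begin{align}\label{equ:overfit}
a:b::c:d\quad\Leftrightarrow\quad(a=c\text{ and }b=d)\quad\text{or}\quad(a\neq c\text{ and }b\neq d).
\end{align}
The Avoidance Lemma also reaches some algebras with central quotients.

\begin{corollary}\label{cor:groups}
A finite group with trivial center and a unique minimal normal subgroup satisfies \eqref{equ:overfit}. This includes the symmetric groups of degree at least $3$.
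\end{corollary}

\begin{proof}
Let $\mu$ be the least non-zero congruence, and let $w\notin\{u,v\}$. Choose $w'\neq w$ with $w'\mathrel\mu w$, and a cell $U$ which passes through $w$ and separates $w',w$. Then $\mu$ relates two distinct elements of $U$. By (M1), $U$ separates any two distinct points. It has a switch because $0\prec\mu$ is not central. The Avoidance Lemma with $r=0$ gives $w\notin H(u,v)$. So $H(u,v)=\{u,v\}$, and the Hull Lemma yields \eqref{equ:overfit}.
\end{proof}

\begin{example}\label{exa:central}
Central quotients cannot be allowed in general. The quaternion group is directly indecomposable, but $1:1::i:j$ fails in it. Indeed, let $\varphi$ take the values $(1,1)$ and $(i,j)$. Since $i$ and $j$ are independent modulo the center $\{\pm1\}$, the matrix of exponent sums of $\varphi$ has rank $2$ over $\mathbb F_2$. So $\varphi$ is onto modulo the center, and changing the signs of its arguments produces all sign changes of its value. Every common justification is therefore trivial.
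\end{example}

\begin{example}\label{exa:regular}
Regularity is needed in Theorem \ref{thm:factor}. The five-element Heyting algebra $0<p,q<p\vee q<1$ is directly indecomposable and has no central quotients. Let $\alpha$ and $\beta$ be its two-class congruences with $0/\alpha=\{0,p\}$ and $0/\beta=\{0,q\}$. Theorem \ref{thm:CRT}(2), with $d'=0$, shows that $0:0::p:q$ fails.
\end{example}

\subsection{A Converse of the Functional Proportion Theorem}

For the rest of this section we make no assumption about central quotients or regularity.

\begin{theorem}\label{thm:functional}
For a finite Mal'cev algebra $\A$, the following are equivalent:
\begin{enumerate}
\item Every arrow proportion which holds has a justification of the form $z\to t(z)$.
\item For all elements, $a:b::c:d$ holds iff $\Cg(a,c)=\Cg(b,d)$.
\item $\A$ is a direct product of simple algebras.
\end{enumerate}
\end{theorem}

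\begin{proof}
$(1)\Rightarrow(2)$ follows from (M1) and Lemma \ref{lem:hull}(2).

$(3)\Rightarrow(1)$. Suppose $a\to b\as c\to d$. Let $\beta$ be a complement of $\alpha:=\Cg(a,c)$, and choose $d'$ with $b\mathrel\alpha d'\mathrel\beta d$. By (M1), some polynomial $t$ has $t(a)=b$ and $t(c)=d'$. Lemma \ref{lem:hull}(3) puts $(c,d')$ in the hull of $(a,b)$ and $(c,d)$. By Lemma \ref{lem:hull}(1), $(c,d)$ then lies in the hull of $(a,b)$ and $(c,d')$, and hence in the graph of $t$.

$(2)\Rightarrow(3)$. Suppose that the join $\delta$ of all atoms of the congruence lattice is not $1$. Choose a cell $U$ and $o,o'\in U$ with $(o,o')\notin\delta$. Some atom lies below $\Cg(o,o')$, so by (M1) there is a polynomial $p$ such that $p(o)$ and $p(o')$ are distinct and $\delta$-related.

Among all $b,d\in U$ with $p(b)\neq p(d)$, choose a pair for which the hull of $u:=(p(b),b)$ and $v:=(p(d),d)$ is minimal. Put $a:=p(b)$ and $c:=p(d)$. The set $\{(p(x),x)\mid x\in U\}$ is the range of a polynomial map. Hence every $w=(c,d')\in H(u,v)$ has $d'\in U$ and $p(d')=c\neq p(b)$. By minimality, $H(u,w)=H(u,v)$, and this set contains $v$. Thus $a\to b\as c\to d$ holds, and symmetrically so does $c\to d\as a\to b$. The other two arrow proportions follow from Lemma \ref{lem:hull}(2). So $a:b::c:d$.

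By (2) and (M1), some polynomial $q:A\to U$ has $q(a)=b$ and $q(c)=d$. Then $qp$ fixes two elements of $U$, so $(qp)^N$ is the identity on $U$. Applying $(qp)^{N-1}q$ to $p(o)\mathrel\delta p(o')$ gives $o\mathrel\delta o'$, a contradiction.
\end{proof}

\subsection{Axioms}

Anti\'c (2022a) asks which algebras have a transitive proportion relation. In our setting the answer also governs two axioms of Lepage (2003).

\begin{theorem}\label{thm:axioms}
For a finite Mal'cev algebra $\A$, the following are equivalent:
\begin{enumerate}
\item $a:b::c:d$ and $c:d::e:f$ imply $a:b::e:f$ (transitivity).
\item $a:b::c:d$ implies $a:c::b:d$ (central permutation).
\item $a:a::c:d$ implies $c=d$ (strong inner reflexivity).
\item $\A$ is a direct product of two-element algebras.
\end{enumerate}
In this case, identifying $A$ with $\mathbb F_2^k$, we have $a:b::c:d$ iff $a+c=b+d$.
\end{theorem}

\begin{proof}
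By the Hull Lemma, $a:b::a:d$ forces $b=d$, and $c:c::a:a$ always holds. From $a:a::c:d$, condition (1) gives $c:c::c:d$ and condition (2) gives $a:c::a:d$. So each of them implies (3).

Assume (3). By Lemma \ref{lem:hull}(2),
\begin{align}\label{equ:injective}
\Cg(a,c)=\Cg(a,d)\quad\Rightarrow\quad c=d.
\end{align}
We first show that a congruence $\delta$ with a one-element class $\{a\}$ is $0$. If $c\mathrel\delta d$, then $(a,d)\in\Cg(a,c)\circ\delta=\delta\circ\Cg(a,c)$, so $(a,d)\in\Cg(a,c)$. By symmetry and \eqref{equ:injective}, $c=d$.

Now let $\theta$ be join-irreducible with lower cover $\delta$, and let $(a,c)\in\theta\setminus\delta$. Every $d\in c/\delta$ has $\Cg(a,d)=\theta$. Hence $c/\delta=\{c\}$, and $\delta=0$. So $1$ is a join of atoms, and $\A$ is a product of simple algebras. Three distinct elements differing only in one factor would violate \eqref{equ:injective}, since any two of them generate the same atom. This proves (4).

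Assume (4). Write $\eta_I$ for the kernel of the projection onto a set $I$ of coordinates. Given a maximal congruence $\eta$, take a minimal $I$ with $\eta_I\leq\eta$. For $i\in I$ we have $\eta_I\prec\eta_{I\setminus\{i\}}$, and therefore
\[
\eta\wedge\eta_{I\setminus\{i\}}=\eta_I\quad\text{and}\quad\eta\circ\eta_{I\setminus\{i\}}=1.
\]
Thus any two points of $\mathbb F_2^I$ differing in just one coordinate represent each $\eta$-class exactly once. So $\eta$ is the kernel of $x\mapsto\sum_{i\in I}x_i$. Since every congruence is a meet of maximal ones, $\Cg(a,c)$ depends only on $a+c$. It also determines $a+c$, by comparison with the $\eta_{\{i\}}$. Theorem \ref{thm:functional} gives the stated formula, which implies (1) and (2).
\end{proof}

\section{Sets and Numbers}

In rings, explicit polynomials replace the iteration used above, and the ring may be infinite. The factor congruences of a ring are the relations $f(x-y)=0$, where $f$ is a central idempotent.

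\begin{theorem}\label{thm:rings}
Let $R$ be a ring in which (i) all idempotents are central, or (ii) $1$ is a finite sum of orthogonal primitive idempotents. Then $a\to b\as c\to d$ holds iff every central idempotent annihilating $a-c$ annihilates $b-d$. Consequently, \eqref{equ:factor} holds.
\end{theorem}

Case (i) includes all commutative rings. Case (ii) includes all left or right Noetherian rings (Lam, 2001, \S22).

\begin{proof}
Put $u:=(a,b)$, $v:=(c,d)$, $x:=a-c$ and $y:=b-d$. Suppose a central idempotent $f$ has $fx=0\neq fy$. The point $w:=fu+(1-f)v$ has first coordinate $c$ and lies in $H(u,v)$ by Lemma \ref{lem:hull}(3). The range of $(z_1,z_2)\mapsto fu+(1-f)(z_1,z_2)$ contains $u$ and $w$ but not $v$. So the arrow proportion fails.

For the converse, let $(c,d+q)\in H(u,v)$. We find a central idempotent $f$ with $fx=0$ and $fy=q$. The condition in the theorem then forces $q=0$, so the arrow proportion holds.

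Write $1=e_1+\cdots+e_\ell$ as in (ii), or take $\ell=1$ and $e_1=1$ in case (i). For any element or variable $z$, put $z_{ij}:=e_ize_j$. Define
\[
s(z):=\sum_i\big(z_{ii}-z_{ii}(1-x)z_{ii}\big)+\sum_{i\neq j}z_{ii}x_{ij},\qquad F(z):=\sum_iz_{ii}(1-x)e_i.
\]
Then $s(0)=F(0)=0$, $s(1)=x$, and $F(1)\equiv1$ modulo the ideal $(x)$. If $s(z)=0$, then $z_{ii}=z_{ii}(1-x)z_{ii}$ for each $i$, so the $i$-th summand of $F(z)$ is an idempotent of $e_iRe_i$.

We claim that for every polynomial $T$ with $T(0)=0$ and $T(1)\equiv y$ modulo $(x)$,
\begin{align}\label{equ:idempotent}
T(f)=q\quad\text{for some }f=f_1+\cdots+f_\ell\text{ with idempotents }f_i\in e_iRe_i.
\end{align}
Indeed, write $y-T(F(1))=\sum_kg_kxh_k$ and put $t(z):=T(F(z))+\sum_kg_ks(z)h_k$. The map $(c+s,d+t)$ sends $0$ to $v$ and $1$ to $u$. Hence some $z$ has $s(z)=0$ and $t(z)=q$, and $f:=F(z)$ satisfies \eqref{equ:idempotent}.

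In case (i), apply \eqref{equ:idempotent} to $yz$ and to $(y+x)z$. This gives central idempotents $f',f''$ with $q=yf'=(y+x)f''$. For $f:=f'f''$ we get $q=qf=yf=(y+x)f$, as required.

In case (ii), choose $r\in R$ with $r_{ij}\neq0$ whenever $e_iRe_j\neq0$. Let $k$ be the sum of those $x_{ij}$ for which $y_{ij}=q_{ij}$. Then
\begin{align}\label{equ:corner}
(y+k)_{ij}=q_{ij}\quad\Rightarrow\quad y_{ij}=q_{ij}\text{ and }x_{ij}=0.
\end{align}
Apply \eqref{equ:idempotent} to
\[
T(z):=z(y+k)z+z(q+r)(1-z)+(1-z)(q+r)z.
\]
By primitivity, $f=\sum_{i\in S}e_i$ for some set $S$. Multiplying $T(f)=q$ by $f$ on one side and by $1-f$ on the other gives $fr(1-f)=(1-f)rf=0$. By the choice of $r$, we have $fR(1-f)=(1-f)Rf=0$, so $f$ is central. Therefore $q=f(y+k)f$. Applying \eqref{equ:corner} for $i,j\in S$ gives $fx=0$ and $fy=q$.
\end{proof}

For instance, $a:b::c:d$ holds in the ring $\mathbb Z/n\mathbb Z$ iff $a-c$ and $b-d$ are divisible by the same maximal prime power divisors of $n$. The ring of continuous real functions on a connected space satisfies \eqref{equ:overfit}.

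\begin{corollary}
In a power set with intersection, complement, and all sets as constants, $A:B::C:D$ holds iff $A\mathbin\triangle C=B\mathbin\triangle D$.
\end{corollary}

\begin{proof}
This algebra has the same polynomials as its boolean ring, where each element is an idempotent and is determined by its annihilator.
\end{proof}

\begin{example}\label{exa:infinite}
Equivalence \eqref{equ:factor} does not hold in all rings, so finiteness is needed in Theorem \ref{thm:factor}. Let $C$ be the ring of sequences $\xi:\mathbb Z\to\mathbb F_2$ which are eventually constant in each direction, with limits $\xi(\pm\infty)$. Let $M$ have an $\mathbb F_2$-basis $g_k$, $k\in\mathbb Z\cup\{\pm\infty\}$. Make $R:=C\oplus M$ a ring by
\[
M^2=0\quad\text{and}\quad\xi g_k\xi'=\xi(k)\xi'(k+1)g_k,
\]
where $\pm\infty+1=\pm\infty$. An element commuting with all $g_k$ has constant $C$-part, so $0$ and $1$ are the only central idempotents.

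Suppose $\varphi(\mathbf z)=(0,0)$ and $\varphi(\mathbf z')=(g_{-\infty},g_\infty)$. For large $k$, the indicator $f$ of $[k,\infty)$ commutes with the constants of $\varphi$ and with the entries of $\mathbf z$ and $\mathbf z'$. Then $\varphi(f\mathbf z+(1-f)\mathbf z')=(g_{-\infty},0)$. The competitor $0$ has the additional justification $z\to0$, so $0:0::g_{-\infty}:g_\infty$ fails.
\end{example}

\section{Related Work}

The exact descriptions of Anti\'c's relation known to us concern algebras without operations (Anti\'c, 2022a), two-element algebras (Anti\'c, 2021), and particular monounary algebras such as the natural numbers with successor (Anti\'c, 2022b). Anti\'c (2024) treats term algebras, gives algorithms for finite algebras, and recovers difference and geometric proportions by allowing only one variable occurrence on each side of a rule. Our results describe the unrestricted relation on whole classes of algebras.

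The formula in Theorem \ref{thm:axioms} and our description of set proportions are coordinatewise versions of Klein's (1982) proportion, which Anti\'c (2021) derives in the two-element boolean algebra. Our description also corrects the assertion $A:A\cup E::C:C\cup E$ in the arXiv version of Anti\'c (2022a), which fails for $A=\emptyset$ and $C=E\neq\emptyset$.

Cells are the minimal sets of Hobby and McKenzie (1988), specialized to Mal'cev algebras. Iterating polynomials and the isomorphism argument in Lemma \ref{lem:independence} are standard techniques of their theory. The Switch Lemma uses the familiar relation between centrality and twin polynomials (cf.\ Kiss, 1997). The graph of linked cells imitates the block decomposition of a ring (Lam, 2001, \S22). Aichinger, Kapl, and Rossi (2026) study polynomial interpolation of partial functions in finite Mal'cev algebras. Interpolation prescribes values at given arguments, whereas the Avoidance Lemma must also exclude a value at every other argument.

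\section{Future Work}

Example \ref{exa:central} and Corollary \ref{cor:groups} show that central quotients sometimes destroy \eqref{equ:factor} and sometimes do not. We do not know whether \eqref{equ:factor} holds in every finite group with trivial center. Our constructions also use constants freely, and it is open how few named elements suffice for the same conclusions.

\section{Conclusion}

Once all elements are named, proportions in commutative and Noetherian rings, and in finite Mal'cev algebras without central quotients, fail only because of the Chinese remainder theorem. In a directly indecomposable ring of these kinds, an equation $a:b::c:x$ with $a\neq c$ is solved by every element except $b$. To single out creative solutions in such domains, one must therefore restrict or rank the justifications.

\end{document}
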